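# Worst-Case Tracking Horizons for Belief Shaping under Recursive Theory of Mind

Claude

*Autonomous unpublished manuscript*

## Abstract

To shape what an observer believes about its hidden role, an agent must first track that belief. For Differentiable Belief-based Opponent Shaping (D-BOS), Sane, Sivachandran and Paleja bound the tracking error linearly in the lookahead and in the per-step likelihood error $\varepsilon$, and they propose deeper Theory of Mind as a next step. We determine how much of this guarantee survives when the policy reacts to the tracked belief and the observer knows it. Our results are worst-case over games, with on-policy play, $\varepsilon\to0$, and log-probabilities that are $L$-Lipschitz in the belief, $0<L\le1$. With two roles and no belief floor, reasoning of fixed depth $r$ can be tracked for $\Theta(\varepsilon^{-2/(2r-1)})$ steps. Unlimited, self-consistent reasoning can be tracked for only $(5.28\ldots+o(1))L^{-2}\log^2(1/\varepsilon)$ steps, and the limiting failure probability is exactly the tail of a Brownian exit time. With three or more roles the horizon falls to $\Theta(L^{-2}\log(1/\varepsilon))$. A belief floor of at least $L^2$, used by both parties, keeps the mean-square error $O(\varepsilon^2)$ at all times. A fixed floor far below $L^2$ makes the two-role horizon shorter than no floor at all.

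## 1 Introduction

A speaker who thinks she has been misunderstood corrects herself. A listener who expects such corrections draws conclusions when none arrives. If the two disagree slightly about what the listener currently believes, this loop can enlarge the disagreement.

D-BOS [1] models an observer that updates a posterior over the agent's role by Bayes' rule. Its analysis shows that a log-likelihood error $\varepsilon$ per step gives a belief error of at most $2k\varepsilon$ after $k$ steps, and a gradient error that is polynomial in $k$. The loop above is absent there, because the modeled policy does not take the observer's belief as an input. The authors name higher-order Theory of Mind (ToM), and the joint choice of horizon and reasoning depth, as future work.

We close the loop and ask for how many steps the agent can still know what the observer believes. We call this the *tracking horizon*. Write $\Lambda=\log(1/\varepsilon)$, let $L\le1$ be the policy's sensitivity to the belief, and let $\alpha$ be the weight of the uniform mixing, or floor, that [1] uses for stability. For on-policy play and the worst game, we prove the following as $\varepsilon\to0$.

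- **The cost of depth.** With two roles and no floor, the horizon at fixed depth $r$ is $\Theta(\varepsilon^{-2/(2r-1)})$ (Theorem 1).
- **An exact law for two roles.** With self-consistent reasoning and no floor, the horizon is asymptotic to $5.28\ldots\,\Lambda^2/L^2$. On this scale, two observers that the agent cannot tell apart can become almost certain of opposite roles (Theorem 2).
- **A separation at three roles.** With at least three roles and $\alpha$ at most a small multiple of $L^2$, the self-consistent horizon is $\Theta(\Lambda/L^2)$ (Theorem 3). With three roles and no floor, even the sign of the shaping gradient can be undetermined after that many steps (Corollary 1).
- **A floor that hurts before it helps.** For two roles and $\alpha$ at most a small multiple of $L^2$, the self-consistent horizon is $\Theta(\min\{\Lambda^2/L^2,\ \Lambda/(L\sqrt\alpha)\})$. With $n$ roles and $\alpha\ge nL^2$, the mean-square error is $O(\varepsilon^2)$ at every time (Theorem 4).

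## 2 Related Work

Three lines of work bear on these results.

**Belief Shaping and Recursive Reasoning.** D-BOS combines opponent shaping [2] with the Bayesian observer of BBM [3]. Nested agent models are standard in interactive POMDPs [4] and in studies of deception [5]. Policies that condition on a shared posterior underlie the common-information approach [6] and the Bayesian Action Decoder [7]. We use these modeling ideas and study what happens when two parties compute the posterior from slightly different inputs.

**Robustness of Bayesian Updates.** Under mixing assumptions, filters are robust to model error and their derivatives are stable [8, 9]. There the likelihood does not depend on the filter. In social learning it does, and Frick, Iijima and Ishii [10] show that arbitrarily small misperceptions can lead to wrong long-run beliefs; see also [11]. This is the closest earlier phenomenon, but those results concern limiting beliefs. Çetin and Larsen [12] prove that Kyle's trading equilibrium is unstable in a different sense, under iterated best responses. We know of no earlier sharp finite-time rates for the problem studied here.

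**Martingale Variation and Stochastic Stability.** Mertens and Zamir [13] found the maximal expected variation of a bounded martingale, which has order $\sqrt k$. De Meyer [14] treated it by Brownian embedding, and Neyman [15] by entropy and Pinsker's inequality. We borrow both techniques. Tracking the absolute difference of two scalar processes follows Yamada and Watanabe [16]. Our three-role game realizes, within Bayes' rule, the known fact that rotational noise destabilizes planar systems [17].

## 3 Preliminaries

The agent has a role $Z$, drawn uniformly from $\{0,\dots,n-1\}$ and then fixed. Action sets are finite, all action probabilities are positive, and all beliefs start uniform. We write $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$.

### 3.1 Softmax-Bayes Updates and the Belief Floor

Given a belief $b$ and a vector $p$ of role-conditioned likelihoods, the update is

$$U(b,p)^z=(1-\alpha)\frac{b^zp^z}{\sum_y b^yp^y}+\beta,\qquad \beta=\frac{\alpha}{n},\quad 0\le\alpha<1. \tag{1}$$

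The case $\alpha=0$ is Bayes' rule. For $\alpha>0$ this is the floor of [1, Appendix A.3], with $b_{\min}=\beta$. It is also the fixed-share update [18]. Both parties use the same $\alpha$.

### 3.2 Observation Proxies

The observer evaluates the agent's policy at an observation $o_t$, its estimate of what the agent sees. The agent does not know $o_t$. As in the canonical mode of [1], it substitutes its own observation $\hat o_t$. Proposition 2 and Theorem 2 of [1] bound the resulting errors in the belief and in the gradient of a belief critic.

## 4 Method

### 4.1 Belief-Aware Policies

We let the policy $\pi(a\mid o,b,z)$ take the observer's belief as an input. In the **self-consistent model**, the observer's belief $b_t$ and the agent's estimate $\hat b_t$ evolve by

$$b_{t+1}=U\big(b_t,\pi(a_t\mid o_t,b_t,\cdot)\big),\qquad \hat b_{t+1}=U\big(\hat b_t,\pi(a_t\mid\hat o_t,\hat b_t,\cdot)\big). \tag{2}$$

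Let $\mathcal F_t$ contain all observations up to time $t$ and all earlier actions, but not $Z$. We make three assumptions, with $0<\varepsilon,L\le1$. The first two hold for all values of their arguments.

1. **Feedback:** $|\log\pi(a\mid o,b,z)-\log\pi(a\mid o,b',z)|\le L\,\mathrm{TV}(b,b')$.
2. **Perception:** $|\log\pi(a\mid o_t,b,z)-\log\pi(a\mid\hat o_t,b,z)|\le\varepsilon$.
3. **On-policy play:** given $\mathcal F_t$ and $Z$, the action has law $\pi(\cdot\mid\hat o_t,\hat b_t,Z)$. Observations depend on $Z$ only through past actions.

When $\alpha=0$, Assumption 3 makes $\hat b_t$ the exact posterior of $Z$ given $\mathcal F_t$.

In the **depth-$r$ model** there are policies $\pi_1,\dots,\pi_r$ satisfying Assumptions 1 and 2, and $\pi_1$ ignores its belief input. Level $j$ updates by

$$b^{(j)}_{t+1}=U\big(b^{(j)}_t,\pi_j(a_t\mid o_t,b^{(j-1)}_t,\cdot)\big).$$

The agent runs the same hierarchy with $\hat o_t$ and plays $\pi_r(\cdot\mid\hat o_t,\hat b_t^{(r-1)},Z)$. The observer's belief is $b^{(r)}_t$. Depth one is the model of [1]. If $\pi_j=\pi$ for all $j\ge2$, induction on $t$ gives $b_t^{(j)}=b_t$ for $j>t$. Thus (2) is the limit of unlimited depth.

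### 4.2 The Tracking Horizon

**Definition 1 (Tracking horizon).** Consider games with two candidate observers, whose observations both satisfy Assumption 2 and whose beliefs are $b_t^+$ and $b_t^-$. Taking the supremum over all such games and policies, set

$$A(k)=\sup\ \mathbb P\Big(\max_{t\le k}\mathrm{TV}(b_t^+,b_t^-)\ge\tfrac1{20}\Big),\qquad H=\min\{k:A(k)\ge\tfrac12\}.$$

We write $H$ for the self-consistent model and $H_r$ for depth $r$.

The function $A$ is nondecreasing. Taking one observer to see $\hat o_t$ shows that $A(k)$ bounds the failure probability of the agent's estimate. Conversely, in all our constructions the observers never act. They differ only in a hidden observation coordinate $u=\pm1$, which is $0$ for the agent. The agent's data are therefore identical for the two, so **every** estimator errs by at least half the gap on one of them.

## 5 Theoretical Analysis: Error Amplification under Recursive ToM

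### 5.1 Finite Depth

**Theorem 1 (Horizon at depth $r$).** *Let $n=2$ and $\alpha=0$, and fix $r$ and $L$. As $\varepsilon\to0$,*

$$H_r=\Theta\big(\varepsilon^{-2/(2r-1)}\big).$$

*The constants depend on $r$ and $L$. The lower bound on $H_r$ holds for every $n$.*

Appendix A.2 contains the proof. The top level models the actual play, so it amplifies errors by $\sqrt k$. Each lower level may be wrong about the actual play and can contribute a full factor $k$.

### 5.2 Two Roles

For $n=2$, identify a belief with its weight on role 1. Put $P_t^z=\pi(\cdot\mid\hat o_t,\hat b_t,z)$ and

$$D_t=\operatorname{logit}b_t-\operatorname{logit}\hat b_t,\qquad v_t=\hat b_t(1-\hat b_t)\|P_t^1-P_t^0\|_1,\qquad V_k=\sum_{t<k}v_t.$$

Without a floor, $v_t=\mathbb E[\,|\hat b_{t+1}-\hat b_t|\mid\mathcal F_t]$. The first lemma says that amplification is limited by how far the agent moves the belief.

**Lemma 1 (Amplification).** *For $n=2$, any $\alpha$, and all $k\ge1$ and $h\ge0$,*

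$$\mathbb P\Big(\max_{t\le k}|D_t|\ge1/k,\ V_k\le h\Big)\le60\,\varepsilon k^2e^{Lh}.$$

Let $T$ be the exit time from $(0,1)$ of standard Brownian motion started at $1/2$. Its tail is

$$\Psi(s)=\mathbb P(T>s)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\pi^2s/2}.$$

**Lemma 2 (Tail of the variation).** *For a $[0,1]$-valued martingale $M$ with $M_0=1/2$, let $V_k=\sum_{t<k}\mathbb E[|M_{t+1}-M_t|\mid\mathcal F_t]$. For every $s>0$,*

$$\limsup_{k\to\infty}\ \sup_M\ \mathbb P(V_k\ge s\sqrt k)\le\Psi(s^2).$$

**Theorem 2 (Exact law for two roles).** *Let $n=2$ and $\alpha=0$. Fix $L$ and $\kappa>0$, and put $k=\lfloor\kappa\Lambda^2/L^2\rfloor$. Then*

$$\lim_{\varepsilon\to0}A(k)=\Psi(1/\kappa).$$

*There are games with two actions in which $b_k^+\ge1-o(1)$ and $b_k^-\le o(1)$ with probability tending to $\Psi(1/\kappa)$. Consequently $H\sim\kappa_*\Lambda^2/L^2$, where $\Psi(1/\kappa_*)=1/2$, that is, $\kappa_*\approx5.28$.*

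The proofs occupy Appendices A.3–A.5. In the extremal game the policy steers the belief toward a script. An observer whose belief is above the script expects a downward correction. The agent sees no gap and makes none. The observer reads the omission as evidence for role 1, and the gap grows.

### 5.3 Three or More Roles

**Proposition 1 (General growth bound).** *In the self-consistent model, for all $n$, $\alpha$ and $k$,*

$$\mathbb E\,\mathrm{TV}(b_k,\hat b_k)^2\le\frac{n\varepsilon^2}{2}\sum_{j<k}\big[(1-\beta)(1+L^2/2)\big]^j.$$

**Theorem 3 (Exponential divergence).** *Let $n\ge3$ and $\alpha\le L^2/10^4$. For every $k\ge1$ there is a game with two actions, in which all beliefs stay above or at $1/(2n)$, such that on every rollout*

$$\mathrm{TV}(b_k^+,b_k^-)\ge\min\Big\{\frac14,\ \frac\varepsilon8\,e^{L^2(k-1)/3000}\Big\}.$$

*Hence $H=\Theta(\Lambda/L^2)$, with absolute constants, once $\varepsilon$ is small in terms of $n$ and $L$.*

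**Corollary 1 (Undetermined gradient sign).** *Let $n=3$, $\alpha=0$ and $k\ge1+3000\Lambda/L^2$. There is a game of length $k+1$ with a scalar policy parameter $\theta$, scores bounded by 1, and all beliefs at least $1/6$. Its critic $V$ is 1-Lipschitz in the belief and has a 1-Lipschitz gradient. On every rollout, the shaping gradient $\partial_\theta V(o_{k+1},b_{k+1})$ is at least $1/100$ for one observer and at most $-1/100$ for the other.*

Appendices A.6 and A.7 contain the proofs.

### 5.4 The Belief Floor

**Theorem 4 (Small and large floors).** *There is an absolute constant $c_0>0$ for which the following hold in the self-consistent model.*

*(a) If $\beta\ge L^2$, then $\sup_k\mathbb E\,\mathrm{TV}(b_k,\hat b_k)^2\le n\varepsilon^2/\beta$.*

*(b) If $n=2$, $0\le\alpha\le c_0L^2$, and $\varepsilon$ is small in terms of $L$, then with absolute constants*

$$H=\Theta\Big(\min\Big\{\frac{\Lambda^2}{L^2},\ \frac{\Lambda}{L\sqrt\alpha}\Big\}\Big).$$

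Appendix A.8 contains the proof.

### 5.5 Implications

**Depth vs. horizon.** At fixed depth $r$, supporting $k$ steps in the worst case requires $\varepsilon=O(k^{-(r-1/2)})$. An extra level of reasoning therefore breaks even only if it reduces $\varepsilon$ by a further factor of order $k$.

**Limits on extending the D-BOS bounds.** No bound of the form $\mathrm{poly}(k)\,\varepsilon^c$, with $c>0$, holds for the self-consistent model without a large floor. Corollary 1 shows this for gradients as well, even when beliefs stay away from the boundary.

**Choosing the floor.** A floor contracts errors at a rate of order $\alpha$. It also restores uncertainty, which lets the belief keep moving by about $\sqrt\alpha$ per step. Feedback converts that movement into growth at a rate of order $L\sqrt\alpha$. For small $\alpha$ the second effect dominates.

## 6 Discussion and Limitations

The recursive models are our formalization of the direction proposed in [1]. The results do not contradict that paper, whose policies take no belief input. Applied to (2), its error parameter would have to include $L\,\mathrm{TV}(b_t,\hat b_t)$, which is the quantity we show can become large.

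**Worst-case scope.** The hard games depend on $k$ and $\varepsilon$. We do not claim that training produces their policies, and we report no experiments. An observer that acts may also reveal its belief and allow the agent to resynchronize. For gradients we prove only a lower bound.

**Future directions.** The two-role upper bounds use $L\le1$, and we do not treat strong feedback. The exact constant for $n\ge3$ remains open, as does the location of the transition between small floors and $\alpha=nL^2$.

## 7 Conclusion

Under recursive Theory of Mind, worst-case belief tracking lasts for a power of $1/\varepsilon$ steps at fixed depth. In the self-consistent limit without a floor, it lasts for order $\log^2(1/\varepsilon)$ steps with two roles and order $\log(1/\varepsilon)$ steps with more. No estimator avoids these limits. A shared floor with $b_{\min}\ge L^2$ restores stability, while a much smaller one can shorten the horizon.

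## A Technical Appendices

### A.1 Elementary Bounds

**Lemma 3 (One Bayes step).** *Let $\mu,\nu$ be positive beliefs. Let $P^z,Q^z$ be action distributions with $|\log(Q^z/P^z)|\le\eta$. Write $\bar P=\sum_z\mu^zP^z$, and let $\mu_a,\nu_a$ be the posteriors computed from $(\mu,P)$ and $(\nu,Q)$. Then*

$$\mathrm{KL}(P^z\|Q^z)\le\frac{\eta^2}2,\qquad \sum_a\bar P(a)\,\mathrm{KL}(\mu_a\|\nu_a)\le\mathrm{KL}(\mu\|\nu)+\frac{\eta^2}2.$$

*Proof.* For $d=\log(Q^z/P^z)$, Hoeffding's lemma gives $1=\mathbb E_{P^z}e^d\le\exp(\mathbb E_{P^z}d+\eta^2/2)$. This is the first bound. For the second, expand the divergence between the joint laws $\mu^zP^z(a)$ and $\nu^zQ^z(a)$ by the chain rule in both orders. Then discard the divergence between the action marginals. ∎

Let $\sigma$ be the logistic function and $m=\sigma(y)$. Since $|(\log\sigma')'|\le1$ and $\sigma'\le1/4$,

$$e^{-|D|}m(1-m)|D|\le|\sigma(y+D)-m|\le\min\{e^{|D|}m(1-m),\tfrac14\}\,|D|. \tag{3}$$

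For two roles, the floor acts on log-odds by a map $\Phi$. With $c=\sigma(y)$ and $c'=(1-\alpha)c+\alpha/2$, we have $\Phi'(y)=(1-\alpha)c(1-c)/[c'(1-c')]$. Also $c(1-c)\le c'(1-c')\le c(1-c)+\alpha/2$. Therefore

$$\frac{1-\alpha}{1+\alpha/(2c(1-c))}\le\Phi'(y)\le1. \tag{4}$$

### A.2 Proof of Theorem 1: Horizon at depth $r$

**Lower bound on $H_r$.** Suppose the two level-$j$ log-likelihoods differ by at most $\eta_j$ at every step before $k$. Then the oscillation over $z$ of $\log(b_t^{(j),z}/\hat b_t^{(j),z})$ is at most $2k\eta_j$, and this also bounds the total variation distance. So we may take $\eta_1=\varepsilon$ and $\eta_{j+1}=\varepsilon+2Lk\eta_j$. This gives $\eta_r\le\varepsilon(1+2Lk)^{r-1}$.

The belief $\hat b_t^{(r)}$ is the true posterior. By Lemma 3, $\mathrm{KL}(\hat b_t^{(r)}\|b_t^{(r)})+(k-t)\eta_r^2/2$ is a nonnegative supermartingale. Pinsker's inequality and the maximal inequality show that the distance reaches $1/40$ with probability at most $400k\eta_r^2$. A union bound over the two observers gives

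$$A(k)\le800\,k\varepsilon^2(1+2Lk)^{2r-2}.$$

This is below $1/2$ for $k\le c\,\varepsilon^{-2/(2r-1)}$.

**Upper bound on $H_r$.** Use actions $x=\pm1$ and $r$ phases of length $p$. During phase $j$, let

$$\pi_j(x\mid o,b,z)\propto e^{(2z-1)wx},\qquad w=\begin{cases}u\varepsilon/2,&j=1,\\ \frac L2(b-\frac12),&j\ge2.\end{cases}$$

Outside phase $j$, let $\pi_j$ play $+1$ with probability $3/4$ regardless of its inputs. Since $|\partial_w\log\pi_j|\le2$, Assumptions 1 and 2 hold.

All of the agent's beliefs remain $1/2$. Its actions are therefore independent, with mean $1/2$ before the last phase and mean $0$ during it. Let $X_j$ be the sum of the actions in phase $j$. As $p\to\infty$, the event

$$X_j\ge p/4\ \ (j<r),\qquad |X_r|\ge\sqrt p/4$$

has probability tending to a limit above $0.8$.

Level $j$ moves only in phase $j$, while level $j-1$ is frozen. Its final log-odds satisfy $y_1=u\varepsilon X_1$ and $y_{j+1}=\frac L2X_{j+1}\tanh(y_j/2)$. Hence $|y_{j+1}|\ge\frac L5|X_{j+1}|\min\{1,|y_j|\}$. On the event above, once $L\sqrt p\ge20$,

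$$|y_r|\ge\min\{1,\ \varepsilon(L/20)^rp^{r-1/2}\}.$$

This is 1 for $p\ge C\varepsilon^{-2/(2r-1)}$. The two observers have opposite log-odds, so their distance is at least $\tanh(1/2)>1/20$. ∎

### A.3 Proof of Lemma 1: Amplification

Condition on $\mathcal F_t$ and $Z$, and drop the time index. Put

$$Q^z=\pi(\cdot\mid o,b,z),\qquad d^z=\log(Q^z/P^z),\qquad \xi=d^1(a)-d^0(a).$$

Then $|d^z|\le\eta:=\varepsilon+L|b-\hat b|$. By (4), $|D_{t+1}|\le|D+\xi|$.

By (3) and $L\le1$, we have $|\xi|\le2\varepsilon+|D|$. Let $s\in\{\pm1\}$ be the sign of $D$, chosen arbitrarily if $D=0$. Then $s(D+\xi)\ge-2\varepsilon$, so

$$|D+\xi|\le|D|+s\xi+4\varepsilon. \tag{5}$$

Lemma 3 gives $\mathbb E_{P^z}d^z\in[-\eta^2/2,0]$. Changing the measure from $P^z$ to $P^{1-z}$ changes the mean of $d^z$ by at most $\eta\|P^1-P^0\|_1$. Under either role, therefore,

$$|\mathbb E\xi|\le\eta\|P^1-P^0\|_1+\eta^2/2.$$

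Suppose $|D|<1/k$. Using (3), $e^{1/k}\le1+2/k$ and $v_t\le1/2$, we get

$$\eta\|P^1-P^0\|_1\le2\varepsilon+(Lv_t+1/k)|D|,\qquad \eta^2/2\le\varepsilon+|D|/k.$$

Together with (5), this gives

$$\mathbb E\big[|D_{t+1}|\mid\mathcal F_t,Z\big]\le(1+Lv_t+2/k)|D_t|+7\varepsilon.$$

Thus $|D_t|e^{-LV_t-2t/k}+7\varepsilon(k-t)$, stopped when $|D_t|$ first reaches $1/k$, is a nonnegative supermartingale. It starts at $7\varepsilon k$. On the event in the lemma, its stopped value is at least $e^{-Lh-2}/k$. Markov's inequality finishes the proof, since $7e^2<60$. ∎

### A.4 Proof of Lemma 2: Tail of the variation

Let $W=\sum_{t<k}|M_{t+1}-M_t|$. The difference $W-V_k$ is a sum of martingale differences, and

$$\mathbb E(W-V_k)^2\le\sum_{t<k}\mathbb E(M_{t+1}-M_t)^2\le\tfrac14.$$

It therefore suffices to bound the tail of $W/\sqrt k$.

We use Skorokhod's embedding for square-integrable martingales [19]. It provides a Brownian motion $B$ started at $1/2$ and integrable stopping times $0=\tau_0\le\dots\le\tau_k$ such that $(B_{\tau_t})$ has the law of $(M_t)$. The process $B_{t\wedge\tau_k}$ is a conditional expectation of $B_{\tau_k}\in[0,1]$, so it stays in $[0,1]$. Hence $\tau_k\le T$ almost surely.

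Put $\gamma=k^{-1/4}$. Mark the successive times before $T$ at which $B$ has moved by $\gamma$ since the previous mark, starting from time 0. Their number $J$ satisfies $\gamma^2\,\mathbb EJ\le\mathbb ET=1/4$.

The marks and the $\tau_t$ divide $[0,T]$ into at most $k+J+1$ intervals. Let $R$ be the sum of the squared increments of $B$ over these intervals, and let $t^-$ be the last division point at or before $t$. By Itô's formula,

$$R-T=2\int_0^T(B_t-B_{t^-})\,dB_t.$$

The integrand is at most $2\gamma$ in absolute value, so $\mathbb E(R-T)^2\le4\gamma^2$. Refining a partition cannot decrease the variation, so Cauchy–Schwarz gives $W^2\le(k+J+1)R$.

Finally, $J/k\to0$ and $R-T\to0$ in probability, uniformly in $M$. Since $T$ has a continuous law, the lemma follows. ∎

### A.5 Proof of Theorem 2: Exact law for two roles

**Upper bound on $A(k)$.** Fix $\gamma\in(0,1)$ and put $h=(1-\gamma)\Lambda/L\ge(1-\gamma)\sqrt{k/\kappa}$. If both observers satisfy $|D_t|<1/k$ throughout and $k>10$, their beliefs stay less than $1/20$ apart. Both have the same $V_k$, so Lemma 1 gives

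$$A(k)\le120\,\varepsilon k^2e^{Lh}+\sup\mathbb P(V_k>h). \tag{6}$$

The first term equals $120\varepsilon^\gamma k^2$ and tends to zero. By Lemma 2, the second has upper limit at most $\Psi((1-\gamma)^2/\kappa)$. Now let $\gamma\to0$.

**The steering game.** We define the game for general $\alpha$, since Appendix A.8 uses it too. Its parameters are $0<v<\gamma<1/2$ and an odd nondecreasing function $f$.

The observation is $(m_t,u)$, where $m_t$ is a public counter with $m_0=1/2$. Step $t$ is *active* if $m_t\in[\gamma,1-\gamma]$. At inactive steps both roles toss a fair coin. At active steps, for $x=\pm1$,

$$\pi(x\mid o,b,z)\propto(1+xq_z)e^{-wx},\qquad q_1=\frac vm,\quad q_0=-\frac v{1-m},\quad w=\frac{u\varepsilon}2+f(b-m).$$

The counter follows

$$m_{t+1}=(1-\alpha)\big(m_t+vx_t\mathbf 1\{t\text{ active}\}\big)+\alpha/2.$$

If $u=0$ and $b=m$, then $w=0$ and Bayes' rule sends $m$ to $m+vx$. Hence $\hat b_t=m_t$ for all $t$.

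For an observer, the normalizing constant of role $z$ is proportional to $\cosh w-q_z\sinh w$. So at an active step, before the floor is applied, $D_t$ changes by

$$I=\log\Big(1+\frac{v\tanh w}{1-m}\Big)-\log\Big(1-\frac{v\tanh w}{m}\Big).$$

This does not depend on the action, and it has the sign of $w$. By induction, $D_t\ge0$ for $u=1$ and $D_t\le0$ for $u=-1$. For $w\ge0$, the inequalities $\log(1+y)\ge y(1-y)$ and $-\log(1-y)\ge y$ give

$$I\ge\Big(1-\frac v\gamma\Big)\frac{v\tanh w}{m(1-m)}. \tag{7}$$

The case $u=-1$ is symmetric under exchanging the roles and the actions.

**Lower bound on $A(k)$.** Take $\alpha=0$ and fix $\gamma<1/10$. Set

$$\lambda=\frac L{1+2\gamma},\qquad \lambda'=(1-\gamma)^3\lambda,\qquad v=\frac{(1+\gamma)\Lambda}{\lambda'k}.$$

Let $f(y)$ be $\lambda$ times the projection of $y$ onto $[-\gamma,\gamma]$. Note that $v=\Theta(1/\Lambda)\to0$.

For small $\varepsilon$, the mean action $\tanh(\operatorname{artanh}q_z-w)$ has absolute value at most $2\gamma$. Hence $|\partial_w\log\pi|\le1+2\gamma$, and Assumptions 1 and 2 hold.

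Let $u=1$. For small $\varepsilon$ we have $v/\gamma\le\gamma$ and $\tanh w\ge(1-\gamma)w$. By (3) and monotonicity,

$$f(b-m)\ge\lambda(1-\gamma)\,m(1-m)\min\{D,\gamma\}.$$

So (7) gives, at every active step,

$$D_{t+1}\ge D_t+\lambda'v\min\{D_t,\gamma\}+v\varepsilon.$$

Suppose all $k$ steps are active. Then $D_t$ reaches $\gamma$ within

$$2+\frac{\log(1/(v\varepsilon))}{\log(1+\lambda'v)}=(1+o(1))\frac k{1+\gamma}$$

steps. The remaining steps add at least $(\gamma^2-o(1))\Lambda$, which tends to infinity. Since $m_k\in[\gamma-v,1-\gamma+v]$, we obtain $b_k^+\to1$ and, symmetrically, $b_k^-\to0$.

Given $\mathcal F_t$, the action is a fair coin, because $mq_1+(1-m)q_0=0$. Thus $m_t$ is a simple random walk with step $v$ while it is active. Moreover

$$kv^2\to s_\gamma:=\frac{(1+\gamma)^2L^2}{\lambda'^2\kappa}.$$

By Donsker's theorem, all steps are active with probability tending to $\Psi(s_\gamma/(1-2\gamma)^2)$. This tends to $\Psi(1/\kappa)$ as $\gamma\to0$. Letting $\gamma$ decrease sufficiently slowly with $\varepsilon$ gives the stated games.

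The asymptotic formula for $H$ follows because $A$ is nondecreasing and $\Psi$ is continuous and strictly decreasing. ∎

### A.6 Proof of Proposition 1: General growth bound

Condition throughout on $Z=z$. Put $K_t=\mathrm{KL}(\hat b_t\|b_t)$ and $Y_t=K_t/\hat b_t^z$. Let $\hat c$ and $c$ be the posteriors at step $t$ before the floor.

The action has law $P_t^z$, and $\hat c^z=\hat b_t^zP_t^z(a)/\bar P(a)$. So for any function $F$ of the action,

$$\mathbb E[F(a)/\hat c^z\mid\mathcal F_t]=\frac1{\hat b_t^z}\sum_a\bar P(a)F(a). \tag{8}$$

Apply Lemma 3 with $\eta=\varepsilon+L\,\mathrm{TV}(b_t,\hat b_t)$. Pinsker's inequality gives $\eta^2/2\le\varepsilon^2+L^2K_t/2$. Therefore

$$\mathbb E[\mathrm{KL}(\hat c\|c)/\hat c^z\mid\mathcal F_t]\le(1+L^2/2)Y_t+\varepsilon^2/\hat b_t^z.$$

Joint convexity gives $K_{t+1}\le(1-\alpha)\mathrm{KL}(\hat c\|c)$. Also $\hat b_{t+1}^z=(1-\alpha)\hat c^z+\beta\ge(1-\alpha)\hat c^z/(1-\beta)$. Hence

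$$Y_{t+1}\le(1-\beta)\,\mathrm{KL}(\hat c\|c)/\hat c^z.$$

Taking $F=1$ in (8) shows that $\mathbb E[1/\hat c^z]=\mathbb E[1/\hat b_t^z]$. The floor acts on reciprocals by $y\mapsto y/(1-\alpha+\beta y)$. This map is concave and increasing, and it fixes $n$. By Jensen's inequality and induction, $\mathbb E[1/\hat b_t^z]\le n$. We conclude that

$$\mathbb EY_{t+1}\le(1-\beta)(1+L^2/2)\,\mathbb EY_t+n\varepsilon^2,\qquad Y_0=0.$$

Iterate, use $\mathrm{TV}^2\le K_k/2\le Y_k/2$, and average over $z$. ∎

### A.7 Proofs of Theorem 3 and Corollary 1: Exponential divergence

**The rotation game.** Put $\omega=e^{2\pi i/n}$, $\lambda=L/32$ and $\zeta(b)=2\sum_zb^z\omega^{-z}$. Then $|\zeta(b)-\zeta(b')|\le4\,\mathrm{TV}(b,b')$. Because $n\ge3$, a belief of the form

$$b^z=\frac{1+\operatorname{Re}(\zeta\omega^z)}n \tag{9}$$

satisfies $\zeta(b)=\zeta$.

At time 0, let $\pi(x\mid o,b,z)=(1+xu\delta\operatorname{Re}\omega^z)/2$ for $x=\pm1$, where $0<\delta\le\varepsilon/2$. This satisfies Assumption 2.

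At later times, let $\zeta$ be the projection of $\zeta(b)$ onto the disc of radius $1/2$, and set

$$\pi(x\mid o,b,z)=\frac{1+xw^z}2,\qquad w^z=\lambda\,\frac{\operatorname{Re}(i\zeta\omega^z)}{1+\operatorname{Re}(\zeta\omega^z)}.$$

On the disc, $|w^z|\le\lambda$ and $w^z$ is $4\lambda$-Lipschitz in $\zeta$. Thus $\log\pi$ has Lipschitz constant at most $2\cdot4\lambda\cdot4=L$ in total variation, which is Assumption 1.

The agent's belief stays uniform. After time 0, an observer's belief has the form (9) with $\zeta_1=(1-\alpha)u\delta x_0$. While $|\zeta_t|\le1/2$,

$$b_t^z(1+xw^z)=\frac{1+\operatorname{Re}\big((1+i\lambda x)\zeta_t\omega^z\big)}n,$$

and these numbers sum to 1. So the form (9) is preserved, and

$$\zeta_{t+1}=(1-\alpha)(1+i\lambda x_t)\,\zeta_t.$$

Whichever action is played, $|\zeta_t|$ is multiplied by $\rho=(1-\alpha)\sqrt{1+\lambda^2}$. Our assumption on $\alpha$ gives $\log\rho\ge0.49\lambda^2-1.01\alpha\ge L^2/3000$.

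Choose $\delta$ so that $|\zeta_k|=\min\{1/2,\ (1-\alpha)\varepsilon\rho^{k-1}/2\}$. Since $|\zeta_t|$ increases, it stays in the disc up to time $k$, and all beliefs are at least $1/(2n)$. The observers have opposite values of $\zeta_k$, so $\mathrm{TV}(b_k^+,b_k^-)\ge|\zeta_k|/2$. This proves the displayed bound and $H=O(\Lambda/L^2)$.

Conversely, apply Proposition 1 and Markov's inequality at level $1/40$. A union bound over times and observers gives

$$A(k)\le1600\,n\varepsilon^2k^2e^{L^2k/2}.$$

For $k\le3\Lambda/L^2$ this tends to zero with $\varepsilon$. ∎

**The gradient.** Under the hypotheses of Corollary 1 we have $|\zeta_k|=1/2$. Some role $z_0$ then satisfies $\operatorname{Re}(\zeta_k^+\omega^{z_0})\ge1/4$. It is a function of the public actions, so the game can announce it. We have

$$b_k^{+,z_0}\in[\tfrac5{12},\tfrac12],\qquad b_k^{-,z_0}\in[\tfrac16,\tfrac14].$$

Add one step with $\pi_\theta(x\mid o,b,z)\propto\exp(\theta x\mathbf 1\{z=z_0\})$, evaluated at $\theta=0$. No earlier step depends on $\theta$. Let the last observation record $x_k$ and $z_0$, and take

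$$V(o,b)=\tfrac12x_k\big(b^{z_0}-\tfrac13\big)^2.$$

Writing $y=b_k^{z_0}$, we have $\partial_\theta b_{k+1}^{z_0}=x_ky(1-y)$. Hence $\partial_\theta V=(y-\frac13)y(1-y)$. On both intervals $|y-\frac13|\ge\frac1{12}$ and $y(1-y)\ge\frac5{36}$. The two gradients therefore have opposite signs and absolute value above $1/100$. ∎

### A.8 Proof of Theorem 4: Small and large floors

**Part (a).** If $\beta\ge L^2$, then $(1-\beta)(1+L^2/2)\le1-\beta/2$. Sum the series in Proposition 1.

For part (b), put $k_*=\min\{\Lambda^2/L^2,\ \Lambda/(L\sqrt\alpha)\}$.

**Lower bound on $H$.** Condition on $Z=z$. The Bayes step increases $\log\hat b_t^z$ in conditional mean by $\mathrm{KL}(P_t^z\|\bar P)$. By Pinsker's inequality,

$$\mathrm{KL}(P_t^z\|\bar P)\ge\tfrac12(1-\hat b_t^z)^2\|P_t^1-P_t^0\|_1^2\ge v_t^2/2.$$

The floor decreases $\log\hat b^z$ by at most $-\log(1-\alpha/2)\le\alpha$. Since $\log\hat b_0^z=-\log2$ and $\log\hat b_k^z\le0$,

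$$\sum_{t<k}\mathbb Ev_t^2\le2\log2+2\alpha k,\qquad\text{so}\qquad \mathbb EV_k^2\le2k+2\alpha k^2.$$

Inequality (6) holds for any floor. With $h=\Lambda/(2L)$ it gives

$$A(k)\le120\sqrt\varepsilon\,k^2+\frac{8L^2(k+\alpha k^2)}{\Lambda^2}.$$

For $k=\lfloor k_*/40\rfloor$ and small $\varepsilon$, this is below $1/2$.

**Upper bound on $H$.** Use the steering game of Appendix A.5 with

$$\gamma=\tfrac14,\qquad f(y)=Ly/2,\qquad v=\tfrac1{20}\sqrt{\alpha+1/k},\qquad k=\lceil3200^2k_*\rceil.$$

Take $c_0=10^{-9}$. Since $|\partial_w\log\pi|\le2$, Assumptions 1 and 2 hold. Also $v\le1/20$, so $m_t\in[1/5,4/5]$ at all times.

*At least half the steps are active with probability above $1/2$.* Put $S_t=(m_t-1/2)^2$ and condition on the role. At an active step the mean action is at most $4v$ in absolute value, so $S_t$ increases in mean by at most $3v^2$. At an inactive step $S_t>1/16$, so it decreases by at least $\alpha/16$.

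- If $\alpha k\ge1$, the expected number of inactive steps is at most $48v^2k/\alpha\le0.24k$. It exceeds $k/2$ with probability at most $0.48$.
- If $\alpha k<1$, apply the maximal inequality to the supermartingale $S_t+3v^2(k-t)$. Some step is inactive with probability at most $48v^2k\le0.24$.

*On this event the observers separate.* Let $u=1$, and suppose $D_t<1$ for all $t\le k$. By (3), $b_t-m_t\ge D_t/17$. Since $0\le w\le1$, we have $\tanh w\ge3w/4$. So (7) gives, at an active step,

$$I\ge2vw\ge v\varepsilon+LvD_t/17.$$

Before the floor, the agent's log-odds have absolute value at most $\log4$. Within distance 2 of that range, $c(1-c)\ge1/32$. By (4), $\Phi'\ge(1-\alpha)/(1+16\alpha)\ge e^{-18\alpha}$ there. As $\Phi$ is increasing, we obtain

$$D_{t+1}\ge e^{-18\alpha}\cdot\begin{cases}(1+Lv/17)D_t+v\varepsilon,&t\text{ active},\\ D_t,&t\text{ inactive}.\end{cases}$$

Step 0 is active. The bounds $\alpha\le c_0L^2$ and $v\ge\sqrt\alpha/20$ give $18\alpha\le Lv/80$. Hence

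$$D_k\ge v\varepsilon\,e^{-18\alpha k}(1+Lv/17)^{k/2-1}\ge v\varepsilon\,e^{Lvk/80}.$$

By the choice of $k$, we have $Lvk=L\sqrt{\alpha k^2+k}/20\ge160\Lambda$. For small $\varepsilon$ we also have $v\ge1/(20\sqrt k)\ge\varepsilon$. It follows that $D_k\ge1$, a contradiction.

So $D_t\ge1$ at some time $t\le k$. At that time, (3) and monotonicity give $b_t^+\ge m_t+1/17$, while $b_t^-\le m_t$. Therefore $A(k)\ge1/2$. ∎
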